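\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\cB}{\bar{B}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{Two Hold Functions Stabilize Accessible, Forward Complete, Asymptotically Controllable Systems with Any Minimum Inter-Event Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which nonlinear systems can be stabilized by event-triggered parameterized control (ETPC) when the packet size is fixed and a minimum inter-event time (IET) is prescribed. We consider smooth systems that satisfy the Lie algebra rank condition and whose unforced solutions do not escape in finite time. Such a system is globally asymptotically controllable if and only if there are two smooth vector-valued hold functions with which, for every $T>0$, an event-triggered controller makes the origin globally asymptotically stable with all IETs at least $T$. Each packet carries one real number, whatever the state dimension and $T$. Stability is robust to small disturbances in a semiglobal practical sense. If, in addition, no input causes finite escape, then one hold function and packets with no payload achieve any prescribed ultimate bound. The hold functions depend on the plant, and we do not quantify the transients. Planar examples with bounded inputs show that the result fails for polynomial bases, for periodic sampling, for any basis fixed before the plant is known, and without the completeness assumption.
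\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} event-triggered parameterized control (ETPC), the actuator stores a few functions of time, and each packet tells it which linear combination of them to apply until the next packet arrives. Rajan and Tallapragada~\cite{RT24} proposed this architecture for nonlinear systems as a way to obtain long inter-event times (IETs) from short packets, without running a model at the actuator. Their analysis gives ultimate boundedness and a positive lower bound on the IETs. That bound depends on the initial state and cannot be prescribed. This leaves open how much the architecture can achieve, and whether packets must grow with the required IET, the operating region or the order of the plant. We show that, for stabilization of a large class of plants, they need not grow at all.

\subsection{Literature Review}
With a zero-order hold (ZOH), the classical event-triggered design~\cite{T07} bounds the IETs from below on compact sets. Such bounds can be destroyed by arbitrarily small disturbances~\cite{BH14}. Time regularization enforces a uniform bound, but the bound has to be small enough for the plant~\cite{APDN16}. Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS97} proved that every asymptotically controllable system admits a stabilizing sample-and-hold feedback. There, the sampling has to become faster as the set of initial states grows and the target shrinks.

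Slow communication is easier if the actuator can generate arbitrary signals, as in model-based event-triggered control~\cite{GA13}. Karafyllis and Krstic~\cite{KK12} obtain global stabilization of forward complete, feedback stabilizable systems for any sampling period by adjusting the input continuously. Their ZOH result assumes that a sampled-data stabilizer is already available.

Generalized hold functions lie between these two kinds of actuator. For linear systems their capabilities are known from the work of Kabamba~\cite{K87}. ETPC was introduced for linear systems in~\cite{RT23} and extended in~\cite{RT24} to nonlinear systems with an input-to-state stabilizing feedback. A prescribed lower bound on the IETs is obtained in~\cite{RPT24} for discrete-time linear systems, subject to a feasibility condition. Among nonlinear results, Sontag's steering method by generic loops~\cite{S95} is close in spirit, but it needs the absence of drift. We know of no earlier result that combines a finite basis, an arbitrary minimum IET and global stability for a general class of systems with drift.

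We borrow three ideas. The rank induction in Lemma~\ref{lem:collapse} is that of Krener~\cite{K74}, in the discrete-time form of Jakubczyk and Sontag~\cite{JS90}. Its combination with the implicit function theorem is Sussmann's normal reachability~\cite{S76}. Meeting countably many requirements with one signal is familiar from the theory of universal inputs~\cite{S92}. That event times carry information is also well known~\cite{KTCF20}.

\subsection{Contributions}
The first two results concern smooth plants that satisfy the Lie algebra rank condition and whose unforced solutions exist for all positive times.
\begin{itemize}
\item We prove that global asymptotic controllability is equivalent to global asymptotic stabilizability by ETPC with two hold functions and any prescribed minimum IET (Theorem~\ref{thm:main}). The bound on the IETs holds for all initial states, one pair of functions serves all bounds, and convex input constraints are respected. No continuous stabilizing feedback is assumed. In contrast to~\cite{RT24}, the disturbance must be small.
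\item If the plant is also asymptotically controllable and forward complete for all inputs, then restarting a single stored signal at suitable times gives any prescribed ultimate bound and minimum IET (Theorem~\ref{thm:empty}). The packets then need no payload.
\item We exhibit an analytic planar plant with bounded input to which both theorems apply, but which cannot be globally stabilized with a positive minimum IET by polynomials of any fixed degree, or by periodic sampling with any finite basis. We also show that no finite basis serves all plants, and that completeness cannot be omitted (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection{Notation}
We write $\nat$ for the positive integers, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the essential supremum norm. The open and closed balls of radius $r$ about the origin are $B_r$ and $\cB_r$. Smooth means $C^\infty$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. For a local diffeomorphism $P$, the pullback of a vector field $Y$ is $P^*Y:=(DP)^{-1}(Y\circ P)$. Pullback commutes with Lie brackets.

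\section{PROBLEM SETUP}
This section specifies the plant, the actuator and the stability property that we seek.

\subsection*{System Dynamics and Control Law}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad t\ge t_0=0,
\end{equation}
with state $x\in\real^n$, control $u\in U$ and a measurable, bounded disturbance $d(t)\in\real^q$. The map $f$ is smooth and $f(0,0,0)=0$. The set $U\subseteq\real^m$ is open and convex and contains $0$. It may be all of $\real^m$. We put $f_v:=f(\cdot,v,0)$.

An \emph{input} on a compact interval is a measurable function with values in a compact subset of $U$. It \emph{steers $x$ into $G'$ inside $G$} if the solution from $x$ with $d=0$ exists on the whole interval, remains in $G$ and ends in $G'$. We omit $G$ when $G=\real^n$.

A \emph{hold function} is a smooth map $[0,\infty)\to\real^m$. The actuator stores two hold functions $\phi_0,\phi_1$. At the event time $t_k$ it receives $a_k\ge0$ and $i_k\in\{0,1\}$, and it applies
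\begin{equation}\label{eq:law}
u(t_k+\tau)=a_k\,\phi_{i_k}(\tau),\qquad \tau\in[0,t_{k+1}-t_k).
\end{equation}
The pair $(a_k,i_k)$ can be sent as the single number $(-1)^{i_k}a_k$. This is the actuator of~\cite{RT24}, with a basis drawn from the $2m$ scalar components of $\phi_0$ and $\phi_1$.

\subsection*{Assumptions}
\begin{enumerate}[label=\textbf{(A\arabic*)},align=left]
\item\label{A:complete} Every solution of $\dot x=f_0(x)$ exists for all $t\ge0$. We denote this flow by $F_t$.
\item\label{A:rank} The vector fields $f_v$, $v\in U$, and their iterated Lie brackets span $\real^n$ at every point.
\item\label{A:gac} Every state can be steered into $B_\delta$, for every $\delta>0$. Moreover, for each $\epsilon>0$ there is $\rho\in(0,\epsilon]$ such that every state in $B_\rho$ can be steered into $B_\delta$ inside $B_\epsilon$, for every $\delta>0$.
\end{enumerate}
Assumption~\ref{A:complete} allows an unstable plant. It is weaker than \emph{forward completeness}, which asks that, for $d=0$, no input cause finite escape. Assumption~\ref{A:rank} is the usual accessibility condition. Assumption~\ref{A:gac} is global asymptotic controllability. It holds whenever some controller makes the origin globally asymptotically stable, in particular under the assumptions of~\cite{RT24}.

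\begin{rem}\label{rem:analytic}\thmtitle{Analytic plants}
If $f$ is analytic and \ref{A:gac} holds, then \ref{A:rank} need only be checked at the origin. Indeed, the rank is then $n$ near the origin, every state can be steered there by a piecewise constant input (Lemma~\ref{lem:cont} below), and the rank of an analytic family is constant on its orbits~\cite{S73}. A controllable linearization $(A,B)$ suffices, because the derivative of $\mathrm{ad}_{f_0}^kf_v(0)$ in $v$ at $v=0$ is $(-A)^kB$.
\end{rem}

\subsection*{Objective}
Given $T>0$, we seek a controller for which $t_{k+1}-t_k\ge T$ for all $k$ and the closed loop has the following properties.
\begin{enumerate}[label=\textbf{(S\arabic*)},align=left]
\item\label{S:stab} For each $\epsilon>0$ there are $\delta,D>0$ such that $\norm{x(0)}\le\delta$ and $\norm d_\infty\le D$ imply $\norm{x(t)}<\epsilon$ for all $t\ge0$.
\item\label{S:attr} For all $R,\epsilon>0$ there are $D,M,t^*>0$ such that $\norm{x(0)}\le R$ and $\norm d_\infty\le D$ imply $\norm{x(t)}\le M$ for all $t\ge0$ and $\norm{x(t)}<\epsilon$ for all $t\ge t^*$.
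\end{enumerate}
The controller may not depend on $R$, $\epsilon$ or $D$. For $d=0$, these properties amount to uniform global asymptotic stability.

\section{DESIGN AND ANALYSIS OF THE EVENT-TRIGGERED CONTROLLER}
We construct the hold functions, then the control law and the event-triggering rule (ETR), and finally prove stability. Assumptions~\ref{A:complete}--\ref{A:gac} are in force throughout the construction.

\subsection{Hold Functions}
A small coefficient mutes the early part of a rapidly growing hold function, and the next event cuts off its late part. One hold function can therefore store a sequence of inputs, at the price of a wait before each of them is played. The wait causes two difficulties.

First, an input stored later serves a smaller set of initial states, so compactness alone does not give a finite cover. We resolve this by using the event times to move a whole compact set onto finitely many points. Second, waiting near an unstable equilibrium threatens Lyapunov stability. We resolve this by alternating between two hold functions.

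A \emph{packet} for a hold function $\phi$ is a pair $(a,\tau)$ with $a\ge0$, $\tau>0$ and $a\phi([0,\tau])\subset U$. It stands for the input $a\phi$ on $[0,\tau]$. The duration $\tau$ is not transmitted, since it is set by the next event. A \emph{plan} is a finite sequence of packets, and it stands for the concatenation of their inputs.

\begin{lem}\label{lem:cont}
Let $u$ be an input on $[0,\ell]$ whose solutions from a compact set $K$, with $d=0$, exist on $[0,\ell]$. Let the inputs $u^\nu$ take values in a common compact subset of $U$, let $u^\nu\to u$ in $L^1$, and let $\norm{d^\nu}_\infty\to0$. Then, for large $\nu$, the solutions from $K$ under $(u^\nu,d^\nu)$ exist on $[0,\ell]$. They converge to those under $(u,0)$ uniformly on $[0,\ell]\times K$, as does each derivative in the initial state.
\end{lem}
\begin{proof}
The map $f$ is Lipschitz on compact sets. While a perturbed solution remains within distance $1$ of the unperturbed one, Gronwall's inequality bounds their distance by $C(\norm{u^\nu-u}_{L^1}+\norm{d^\nu}_\infty)$, with $C$ uniform on $K$. This gives existence and convergence. The same argument applies to the system augmented with its variational equations of any order.
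\end{proof}

In particular, if a plan steers every point of a compact set into an open set $G'$ inside an open set $G$, then it also does so from all nearby points and under all sufficiently small disturbances.

An \emph{extension of $\phi$ beyond $S>0$} is a hold function that agrees with $\phi$ on $[0,S]$. Passing to such an extension does not affect packets of duration at most $S$. We prove the next three lemmas in two modes at once.
\begin{itemize}
\item In the \emph{scaled mode}, the coefficients are free. The \emph{lead-in} of $(\phi,S)$ is the zero input.
\item In the \emph{unscaled mode}, the plant is assumed forward complete, all hold functions take values in $U$, and all coefficients equal $1$. The lead-in of $(\phi,S)$ equals $\phi$ on $[0,S]$ and $0$ afterwards. This mode is used only for Theorem~\ref{thm:empty}.
\end{itemize}
In both modes, the flow $\Gamma_t$ generated by the lead-in from time $0$ is defined on $\real^n$ for all $t\ge0$.

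\begin{lem}\label{lem:append}\thmtitle{Storing an input}
Let $(\phi,S)$ be given and let $w$ be an input on $[S,S']$. Let $\tau_1,\dots,\tau_N\in(S,S')$ be distinct and let $v_1,\dots,v_N\in U$, where $N\ge0$. Then there are extensions $\phi^\nu$ beyond $S$ and coefficients $a_\nu>0$ such that the functions $a_\nu\phi^\nu$ take values in a common compact subset of $U$, equal $v_i$ at $\tau_i$, converge uniformly to the lead-in on $[0,S]$, and converge to $w$ in $L^1[S,S']$.
\end{lem}
\begin{proof}
Let $C\subset U$ be a compact convex neighborhood of $0$ that contains the $v_i$, the values of $w$ and, in the unscaled mode, $\phi([0,S+1])$. Extend $w$ by zero and mollify it. Then take convex combinations with the $v_i$ on shrinking neighborhoods of the $\tau_i$. This gives smooth maps $w^\nu:[0,\infty)\to C$ with $w^\nu(\tau_i)=v_i$ and $w^\nu\to w$ in $L^1[S,S']$.

Let $\chi^\nu$ be smooth with values in $[0,1]$, equal to $1$ on $[0,S]$ and to $0$ on $[S+1/\nu,\infty)$. Put $a_\nu=1/\nu$ in the scaled mode, $a_\nu=1$ in the unscaled mode, and
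\[
\phi^\nu:=\chi^\nu\phi+a_\nu^{-1}(1-\chi^\nu)w^\nu .
\]
For large $\nu$ we have $a_\nu\phi([0,S+1])\subset C$ and $\chi^\nu(\tau_i)=0$. Then $a_\nu\phi^\nu=\chi^\nu a_\nu\phi+(1-\chi^\nu)w^\nu$ has all the stated properties.
\end{proof}

\begin{lem}\label{lem:collapse}\thmtitle{Collapsing a compact set}
Let $(\phi,S)$ be given. Suppose that either $K$ is compact and $G=\real^n$, or $K=\{0\}$, $G$ is an open neighborhood of $0$ and the lead-in is zero. Then there are an extension $\tilde\phi$ beyond $S$, a coefficient $a>0$ and a finite set $Z\subset G$ with the following properties.
\begin{itemize}
\item Each $x$ in a neighborhood of $K$ is steered into $Z$ inside $G$ by a plan $((a,s_1),\dots,(a,s_n))$ with all $s_l\in(S,S+1)$.
\item The packet $(a,S+1)$ keeps each point of $Z$ inside $G$.
\end{itemize}
In the scaled mode, $a\tilde\phi$ can be made arbitrarily small on $[0,S]$.
\end{lem}
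\begin{proof}
Choose closed balls $K_0\subset\dots\subset K_{n+1}\subset G$ about the origin such that $K\subset\interior K_0$ and
\begin{equation}\label{eq:nest}
\Gamma_t(K_l)\subset\interior K_{l+1},\qquad t\in[0,S+1],\ 0\le l\le n .
\end{equation}
If $G=\real^n$, choose them in increasing order. In the other case choose them in decreasing order, using $\Gamma_t(0)=0$.

Say that a finite family of vector fields \emph{generates} on a compact set if the fields and their iterated brackets span $\real^n$ at each of its points. Finitely many brackets then suffice. Hence the property survives perturbations that are small together with finitely many derivatives.

By~\ref{A:rank} and compactness, some $f_{v_1},\dots,f_{v_N}$ generate on $K_{n+1}$. The fields $\Gamma_S^*f_{v_i}$ therefore generate on $K_n$. So do the fields $\Gamma_{\tau_i}^*f_{v_i}$, if we fix distinct $\tau_i\in(S,S+1)$ close enough to $S$.

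Apply Lemma~\ref{lem:append} with these $\tau_i,v_i$, with $S'=S+1$ and with $w=0$. The limiting input is the lead-in. Put $\tilde\phi=\phi^\nu$ and $a=a_\nu$, and let $\Psi_t$ be the flow of the input $a\tilde\phi$. By Lemma~\ref{lem:cont}, for all large $\nu$ the inclusions~\eqref{eq:nest} hold with $\Psi_t$ in place of $\Gamma_t$, and the fields $X_i:=\Psi_{\tau_i}^*f_{v_i}$ generate on $K_n$. Taking $\nu$ large also gives the last claim of the lemma. Since $a\tilde\phi(\tau_i)=v_i$,
\begin{equation}\label{eq:timing}
\partial_t\Psi_t(y)\big|_{t=\tau_i}=f_{v_i}(\Psi_{\tau_i}(y))=D\Psi_{\tau_i}(y)X_i(y).
\end{equation}

Let $I=(S,S+1)$. For $0\le k\le n$, $x\in\interior K_0$ and $s\in I^k$, define
\[
E_k(x,s):=\Psi_{s_k}\circ\dots\circ\Psi_{s_1}(x)\in K_k .
\]
These maps are smooth. Fix $x\in K$. We show by induction that $E_k(x,\cdot)$ has rank $k$ at some point. This is trivial for $k=0$. Suppose that it holds for some $k<n$. Then $E_k(x,\cdot)$ maps a small open set diffeomorphically onto a $k$-dimensional submanifold $\Sigma\subset K_k$. If all $X_i$ were tangent to $\Sigma$, so would be all their brackets, which is impossible as $k<n$. Thus $X_i(y)\notin T_y\Sigma$ for some $i$ and some $y=E_k(x,s)$ with $s$ in that open set. By~\eqref{eq:timing}, the derivative of $E_{k+1}(x,\cdot)$ at $(s,\tau_i)$ has the image
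\[
D\Psi_{\tau_i}(y)\big(T_y\Sigma+\real X_i(y)\big),
\]
whose dimension is $k+1$. This completes the induction.

Let $s^*$ be a point at which $E_n(x,\cdot)$ has rank $n$, and put $z(x):=E_n(x,s^*)$. By the implicit function theorem, the equation $E_n(x',s)=z(x)$ has a solution $s\in I^n$ for each $x'$ in a neighborhood of $x$ in $\interior K_0$. Finitely many of these neighborhoods cover $K$. Let $Z\subset K_n$ consist of the corresponding points $z(x)$. All the trajectories in the statement lie in $K_{n+1}\subset G$.
\end{proof}

\begin{lem}\label{lem:outer}\thmtitle{Reaching a small ball}
Let $(\phi,S)$, a compact set $K$ and $\delta>0$ be given. Then there are $S'>S+1$ and an extension beyond $S$ for which each $x\in K$ is steered into $B_\delta$ by a plan of $n+1$ packets with durations in $(S,S']$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:collapse} with $G=\real^n$, and write $Z=\{z_1,\dots,z_N\}$ and $S_1=S+1$. For $l=1,\dots,N$ in turn, proceed as follows. Let $y_l$ be the state reached from $z_l$ at time $S_l$ under the lead-in of the current hold function and $S_l$. By~\ref{A:gac}, an input on some interval $[S_l,S_{l+1}]$, with $S_{l+1}>S_l$, steers $y_l$ into $B_\delta$. Lemmas~\ref{lem:append} and~\ref{lem:cont} give an extension beyond $S_l$ and a packet of duration $S_{l+1}$ that steers $z_l$ into $B_\delta$. The packets constructed earlier have durations at most $S_l$, so they are unchanged. Finally, take $S'=S_{N+1}$.
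\end{proof}

\begin{prop}\label{prop:two}
There are hold functions $\phi_0,\phi_1$ and a strictly decreasing sequence $\delta_j\in(0,1/j)$ such that, for every $j\in\nat$, the following statements hold with plans for $\phi_{j\bmod2}$ that consist of $n+1$ packets, each of duration greater than $j$.
\begin{itemize}
\item[$(\mathrm I_j)$] Each $x\in\cB_{\delta_j}$ is steered into $B_{\delta_{j+1}}$ inside $B_{1/j}$ by a plan whose input has norm at most $1/j$ during the first $j$ time units of each packet.
\item[$(\mathrm O_j)$] Each $x\in\cB_j$ is steered into $B_{\delta_j}$ by a plan.
\end{itemize}
\end{prop}
\begin{proof}
We work in the scaled mode and start from $\phi_0=\phi_1=0$. At each stage, each of the two functions is \emph{frozen} on an initial interval, and it is subsequently changed only beyond that interval. Let $\rho_j\le1/j$ be given by~\ref{A:gac} for $\epsilon=1/j$. We define three operations, all acting on $\phi_{j\bmod2}$.

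\emph{Open$(j)$.} Choose $S_j\ge j$ such that $[0,S_j]$ contains the frozen interval. Choose an open neighborhood $G_j$ of $0$ with
\begin{equation}\label{eq:wait}
F_t(G_j)\subset B_{\rho_j},\qquad t\in[0,S_j+1].
\end{equation}
Apply Lemma~\ref{lem:collapse} with $S=S_j$, $K=\{0\}$ and $G=G_j$. As $K$ is a single point, its proof yields a single point $z_j\in G_j$. We obtain $\delta_j>0$ such that each point of $\cB_{\delta_j}$ is steered to $z_j$ inside $G_j$ by $n$ packets. Their durations lie in $(S_j,S_j+1)$, and their inputs have norm at most $1/j$ on $[0,S_j]$. Decrease $\delta_j$ so that $\delta_j<1/j$ and, if $j>1$, $\delta_j<\delta_{j-1}$. Freeze the function on $[0,S_j+1]$.

\emph{Close$(j)$.} This operation requires that $\delta_{j+1}$ be known and that the frozen interval still be $[0,S_j+1]$. By~\eqref{eq:wait} and the choice of $\rho_j$, an input $w$ on some interval $[S_j+1,S']$ steers $F_{S_j+1}(z_j)$ into $B_{\delta_{j+1}}$ inside $B_{1/j}$. The zero input followed by $w$ thus steers $z_j$ into $B_{\delta_{j+1}}$ inside $B_{1/j}$. By Lemmas~\ref{lem:append} and~\ref{lem:cont}, after an extension beyond $S_j+1$, one packet of duration $S'$ does the same, with input of norm at most $1/j$ on $[0,S_j+1]$. Freeze the function on $[0,S']$. This establishes $(\mathrm I_j)$.

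\emph{Outer$(j)$.} Apply Lemma~\ref{lem:outer} beyond the frozen interval, with $K=\cB_j$ and $\delta=\delta_j$. Freeze the function up to the time $S'$ given by that lemma. This establishes $(\mathrm O_j)$.

Perform Open$(1)$ and then, for $j=1,2,\dots$, perform
\[
\text{Open}(j+1),\quad\text{Close}(j),\quad\text{Outer}(j).
\]
The radius $\delta_{j+1}$ is known when Close$(j)$ is reached. The operations between Open$(j)$ and Close$(j)$ are Open$(j+1)$ and, if $j>1$, Close$(j-1)$ and Outer$(j-1)$. All of them act on the other hold function. Hence both requirements of Close$(j)$ are met.

Since $S_j\ge j$, the frozen intervals of each function exhaust $[0,\infty)$. The process therefore defines two smooth functions, for which all the constructed plans remain valid.
\end{proof}

\begin{rem}\thmtitle{Why two hold functions}
The radius $\delta_{j+1}$ depends on the wait $S_{j+1}$, and the length of the input stored by Close$(j)$ depends on $\delta_{j+1}$. On a single hold function, $S_{j+1}$ would have to exceed that length, and the construction would be circular. With two functions, that length affects only $S_{j+2}$.
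\end{rem}

\subsection{Control Law}
Fix $T>0$ and an integer $j_0\ge T$. For each $j\ge j_0$, Lemma~\ref{lem:cont} and compactness allow us to cover $\cB_{\delta_j}$ by finitely many compact cells, on each of which a single plan satisfies $(\mathrm I_j)$. We call these the \emph{inner plans of level $j$}. In the same way, $(\mathrm O_j)$ gives finitely many cells that cover $\cB_j$, and the \emph{outer plans of level $j$}.

Some events are \emph{planning instants}, the first being $t_0$. At a planning instant, the controller reads the state $x$ and selects a plan and a threshold $c$ as follows.
\begin{itemize}
\item If $\norm x>\delta_{j_0}$, it selects an outer plan of level $\max\{j_0,\lceil\norm x\rceil\}$ whose cell contains $x$, and $c=\infty$.
\item If $\delta_{j+1}<\norm x\le\delta_j$ with $j\ge j_0$, it selects an inner plan of level $j$ whose cell contains $x$, and $c=1/j$.
\item If $x=0$, it selects the single packet $(0,T)$, and $c=\infty$.
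\end{itemize}
It then sends the coefficients of the plan, one per event, starting at the planning instant.

\subsection{Event-Triggering Rule}
Plans of high level are long and sensitive to disturbances. The ETR therefore abandons a plan when the state leaves the ball in which the plan should keep it. If the packet sent at $t_k$ is $(a_k,\tau_k)$, then
\begin{equation}\label{eq:etr}
t_{k+1}=\min\{t\ge t_k+T:\ t=t_k+\tau_k\ \text{or}\ \norm{x(t)}\ge c\}.
\end{equation}
The event $t_{k+1}$ is a planning instant if the plan has no further packet or if $\norm{x(t_{k+1})}\ge c$. Since $\tau_k\ge T$, the minimum exists unless the solution escapes first. No packet is applied beyond its duration, so $u(t)\in U$ at all times. We denote by $\sys$ the closed loop formed by~\eqref{eq:sys}, \eqref{eq:law}, the selection of plans and~\eqref{eq:etr}.

\subsection{Analysis of the Event-Triggered Control System}

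\begin{thm}\label{thm:main}\thmtitle{Global stabilization with any minimum IET}
Consider the smooth system~\eqref{eq:sys} under Assumptions~\ref{A:complete} and~\ref{A:rank}. If \ref{A:gac} holds, then the hold functions of Proposition~\ref{prop:two} have the following properties, for every $T>0$ and every integer $j_0\ge T$.
\begin{itemize}
\item All IETs of $\sys$ are at least $T$, for every initial state and every disturbance.
\item The closed loop $\sys$ satisfies \ref{S:stab} and \ref{S:attr}.
\item If $d=0$, then $\norm{x(t)}<1/j_0$ for all $t\ge t_{n+1}$, for every initial state.
\end{itemize}
Conversely, if any controller makes the origin globally asymptotically stable for $d=0$, then \ref{A:gac} holds.
\end{thm}
\begin{proof}
The first statement is built into~\eqref{eq:etr}. For the converse, use the inputs generated by the closed loop. For the third statement, an outer plan consists of $n+1$ packets and ends in $B_{\delta_{j_0}}$. When $d=0$, a plan that starts in $\cB_{\delta_{j_0}}$ is not abandoned, stays in $B_{1/j_0}$ and ends in $\cB_{\delta_{j_0}}$.

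To prove the second statement, fix $R,\epsilon>0$ and an integer $J\ge j_0$ with $1/J<\epsilon$. Since $f(0,0,0)=0$, there is $\sigma\in(0,\delta_J]$ such that a solution remains in $\cB_{\delta_J}$ for $T$ time units whenever its initial state, its input and the disturbance have norm at most $\sigma$. Choose an integer $J'>J$ with $1/J'\le\sigma$.

There are finitely many inner plans of level less than $J'$, and finitely many outer plans of level at most $\max\{j_0,\lceil R\rceil\}$. By Lemma~\ref{lem:cont}, there is $D\in(0,\sigma]$ such that, for $\norm d_\infty\le D$, these plans keep the properties $(\mathrm I_j)$ and $(\mathrm O_j)$ on their cells, with uniformly bounded trajectories. In particular, none of them is abandoned. Assume from now on that $\norm d_\infty\le D$.

We claim that if $x\in\cB_{\delta_J}$ at a planning instant, then the state remains in $B_{1/J}$ until the next planning instant and is again in $\cB_{\delta_J}$ at that instant. If $x=0$, this follows from the choice of $\sigma$. Otherwise the plan is an inner plan of some level $j\ge J$. If $j<J'$, the claim follows from $(\mathrm I_j)$ and the choice of $D$.

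Suppose that $j\ge J'$, and let a packet of the plan be sent at $t_k$. Then $\norm{x(t_k)}<1/j\le\sigma$. For the first packet this holds because $\delta_j<1/j$, and for a later one because the plan has not been abandoned. Since $T\le j$, property $(\mathrm I_j)$ gives $\norm{u(t)}\le1/j\le\sigma$ on $[t_k,t_k+T)$. Hence $x(t)\in\cB_{\delta_J}$ on $[t_k,t_k+T]$. If $t_{k+1}>t_k+T$, then~\eqref{eq:etr} gives $\norm{x(t)}\le1/j\le\delta_J$ on $[t_k+T,t_{k+1}]$. Thus the solution exists and lies in $\cB_{\delta_J}$ until the plan ends or is abandoned. This proves the claim.

As $t_k\to\infty$, the claim shows that the state remains in $B_\epsilon$ forever after any planning instant at which it is in $\cB_{\delta_J}$. This gives~\ref{S:stab} with $\delta=\delta_J$.

Now let $\norm{x(0)}\le R$. At most one outer plan brings the state into $\cB_{\delta_{j_0}}$. An inner plan of level $j<J$ ends in $B_{\delta_{j+1}}$, so at most $J-j_0$ further plans bring it into $\cB_{\delta_J}$. All these plans belong to the finite collection above. Their total duration and their trajectories are therefore bounded uniformly in $x(0)$ and $d$. This gives~\ref{S:attr}.
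\end{proof}

If an ultimate bound is enough, as in~\cite{RT24}, the event times alone can do the work.

\begin{thm}\label{thm:empty}\thmtitle{Packets without payload}
Let the smooth system~\eqref{eq:sys} be forward complete and satisfy \ref{A:rank} and \ref{A:gac}. Given $T,\epsilon>0$, there are a smooth function $\phi:[0,\infty)\to U$ and a rule for choosing the event times, with all IETs at least $T$, such that the input
\[
u(t)=\phi(t-t_k),\qquad t\in[t_k,t_{k+1}),
\]
gives \ref{S:attr} for this $\epsilon$ and every $R>0$.
\end{thm}
\begin{proof}
We work in the unscaled mode. Start with $\phi=0$ and $S=T$, so that the lead-in is zero. Let $\rho$ be given by~\ref{A:gac} for $\epsilon$, and apply Lemma~\ref{lem:collapse} with $K=\{0\}$ and $G=B_\rho$. We obtain $\delta>0$ and a point $z$ such that each point of $\cB_\delta$ is steered to $z$ inside $B_\rho$ by $n$ packets. Moreover, the packet $(1,T+1)$ steers $z$ to some point $y$ inside $B_\rho$.

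By~\ref{A:gac}, an input steers $y$ into $B_\delta$ inside $B_\epsilon$. Store it beyond $T+1$ by Lemma~\ref{lem:append}. On $[0,T+1]$ the lead-in is now the input of the packet $(1,T+1)$. By Lemma~\ref{lem:cont}, a single packet then steers $z$ into $B_\delta$ inside $B_\epsilon$. Thus each point of $\cB_\delta$ is steered into $B_\delta$ inside $B_\epsilon$ by a plan.

Next, apply Lemma~\ref{lem:outer} with this $\delta$ and $K=\cB_1,\cB_2,\dots$, each time beyond the part of $\phi$ used so far. In the limit we obtain a smooth function with values in $U$, and all the durations exceed $T$.

Cover each of the balls $\cB_\delta,\cB_1,\cB_2,\dots$ by finitely many compact cells with one plan per cell. At $t_0$, and whenever a plan ends, start a plan for $\cB_\delta$ if $x\in\cB_\delta$, and a plan for $\cB_{\lceil\norm x\rceil}$ otherwise. For $\norm{x(0)}\le R$, only finitely many plans can be used first, and there are finitely many plans for $\cB_\delta$. By Lemma~\ref{lem:cont}, they all keep their properties when $\norm d_\infty$ is small enough. The first plan then has bounded duration and a bounded trajectory, and afterwards the state remains in $B_\epsilon$.
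\end{proof}

\begin{rem}\thmtitle{Scope of the guarantees}
Theorems~\ref{thm:main} and~\ref{thm:empty} are existence results. They give no estimate of $M$, $t^*$ or $D$, or of the precision needed in the coefficients and the event times. The dependence of $D$ on $R$ cannot be avoided under our assumptions, as $\dot x=u+x^2d$ with $|u|<1$ shows. The design of~\cite{RT24} is complementary: under its input-to-state stability assumption it tolerates any bounded disturbance, but its minimum IET cannot be prescribed.
\end{rem}

\section{EXAMPLES}
The first two examples verify the assumptions. The third shows which features of Theorem~\ref{thm:main} cannot be improved.

\textbf{Example 1:} (Lorenz model) The first example of~\cite{RT24} has $U=\real$ and $f_v=f_0+ve_2$, where $e_2=(0,1,0)$ and
\[
f_0=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big).
\]
The cubic terms cancel in the derivative of $\norm x^2$, so the plant is forward complete. The feedback given in~\cite{RT24} yields~\ref{A:gac}. With $*$ denoting an irrelevant entry,
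\begin{align*}
X&:=[e_2,f_0]=(10,-1,x_1),\\
Y&:=[X,f_0]+11X=(0,*,\tfrac{52}{3}x_1),\\
[X,Y]&=(0,*,\tfrac{520}{3}).
\end{align*}
The fields $e_2$, $X$ and $[X,Y]$ span $\real^3$ everywhere, so~\ref{A:rank} holds. Hence two scalar basis functions give global asymptotic stability with any minimum IET.

\textbf{Example 2:} (Unicycle) Let $\dot x=(u_1\cos x_3,\,u_1\sin x_3,\,u_2)$. Here $f_0=0$, and the two input fields and their bracket span $\real^3$. Chow's theorem, applied in each ball, gives~\ref{A:gac}. Both theorems apply, although Brockett's condition rules out a continuous stabilizing feedback that could be emulated.

\textbf{Example 3:} (Hardening oscillator) Let $n=2$, $U=(-1,1)$ and $r=\norm x$, and consider
\begin{equation}\label{eq:osc}
\dot x=\frac{x}{8\sqrt{1+r^2}}+\frac1{b(r)}\begin{bmatrix}-x_2\\x_1\end{bmatrix}+\begin{bmatrix}u\\0\end{bmatrix}.
\end{equation}
We call $b$ \emph{admissible} if it is a positive, decreasing, analytic function of $r^2$, if $b\le1$ and $|b'|\le1$, and if $b$ and $b'$ tend to $0$ as $r\to\infty$. Here $b'=db/dr$. One admissible choice is $b(r)=1/(1+r^2)$. In polar coordinates, with $\mu(r):=r/\sqrt{1+r^2}$,
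\[
\dot r=\frac\mu8+u\cos\theta,\qquad \dot\theta=\frac1b-\frac{u\sin\theta}{r}.
\]
Since $|\dot r|\le2$, the plant is forward complete.

The analytic feedback $u=-x_1/(2\sqrt{1+r^2})$ gives $\dot r=-\mu(\frac18+\frac14\cos2\theta)$. Under this feedback, the function
\[
W:=\int_1^r\frac{ds}{\mu(s)}+\frac{b\sin2\theta}{8}
\]
satisfies
\[
\dot W=-\frac18+\frac{b'\dot r\sin2\theta}{8}+\frac{b\mu\sin4\theta}{32r}\le-\frac18+\frac3{64}+\frac1{32}<0 .
\]
The integral is an increasing bijection of $(0,\infty)$ onto $\real$, and it differs from $W$ by at most $1/8$. The feedback is therefore globally asymptotically stabilizing, and~\ref{A:gac} holds. The linearization is controllable, so~\ref{A:rank} holds by Remark~\ref{rem:analytic}. Thus Theorems~\ref{thm:main} and~\ref{thm:empty} apply for every admissible $b$.

Now let $\Phi$ be any finite set of continuous functions $[0,\infty)\to\real$. A \emph{$(\Phi,T)$-signal} is a function $u:[0,\infty)\to U$ such that $u(t_k+\cdot)$ agrees on $[0,t_{k+1}-t_k)$ with an element of the span of $\Phi$, for some times with $t_0=0$ and $t_{k+1}-t_k\ge T$. A last interval of infinite length is allowed. Every ETPC scheme that uses the basis $\Phi$, has minimum IET $T$ and respects the input constraint produces such signals. We say that a class of signals \emph{fails} if there is $R$ such that every solution with $\norm{x(0)}\ge R$ is unbounded, for every signal in the class.

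\begin{prop}\label{prop:limits}\thmtitle{Limits of the result}
\begin{enumerate}[label=(\alph*)]
\item Let $b$ be admissible and $T>0$. For~\eqref{eq:osc}, the $(\Phi,T)$-signals fail if $\Phi=\{1,\tau,\dots,\tau^p\}$, for any $p$. For any finite $\Phi$ and any finite $T'\ge T$, the $(\Phi,T)$-signals with all IETs at most $T'$ also fail.
\item For each finite $\Phi$ there is an admissible $b$ such that, for every $T>0$, the $(\Phi,T)$-signals fail for~\eqref{eq:osc}.
\item Let $b$ be admissible and multiply the right side of~\eqref{eq:osc} by $1+r^2$. The resulting plant satisfies \ref{A:rank} and \ref{A:gac}, but the $(\Phi,T)$-signals fail for every finite $\Phi$ and every $T>0$.
\end{enumerate}
\end{prop}
\begin{proof}
We first give a criterion for failure. Suppose that, for each integer $k\ge0$, every signal in a class is within $1/32$ in $L^1[k,k+1]$ of a step function with values in $[-1,1]$ and at most $N_k$ steps. Suppose also that
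\begin{equation}\label{eq:crit}
N_k\,b(k/32)\to0\quad\text{as }k\to\infty .
\end{equation}
Along solutions of~\eqref{eq:osc},
\[
\frac{d}{dt}(b\sin\theta)=\cos\theta+b'\dot r\sin\theta-\frac{bu\sin\theta\cos\theta}{r}.
\]
Put $\kappa(r_*):=\sup_{r\ge r_*}(2|b'(r)|+b(r))$. On an interval $I$ on which $r\ge r_*\ge1$, we obtain
\[
\Big|\int_I\cos\theta\,dt\Big|\le2b(r_*)+|I|\,\kappa(r_*).
\]
Assume that $r(k)\ge R+k/32$, where $R\ge2$. Since $\dot r\ge-1$, we have $r\ge r_k:=R-1+k/32$ on $[k,k+1]$. Applying the last estimate to each step gives
\[
r(k+1)-r(k)\ge\frac{\mu(r_k)}8-\frac1{32}-2N_kb(r_k)-\kappa(r_k).
\]
By~\eqref{eq:crit}, and because $b$ decreases to $0$, the right side tends to $3/32$ as $R\to\infty$, uniformly in $k$. For large $R$ and $r(0)\ge R$, induction therefore gives $r(k)\ge R+k/32$ for all $k$. So the class fails.

Next we find numbers $N_k=N_k(\Phi,T)$ for the $(\Phi,T)$-signals. At most $P:=2+1/T$ inter-event intervals meet $[k,k+1]$. Put $h:=1/(64P)$. Cut each of these intervals at time $k+1$, and then shorten it from the right until its length is a multiple $lh$ of $h$. The removed parts have total length at most $1/64$, and on them we approximate the signal by $0$.

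On each remaining part, the shifted signal belongs to the unit ball of the span of $\Phi$ in $C[0,lh]$. This ball is compact, hence equicontinuous. Only the finitely many values $lh\le k+1$ occur. Thus the remaining parts can be approximated uniformly within $1/64$ by step functions, with a number of steps that depends only on $\Phi$, $T$ and $k$.

(a) If all IETs are at most $T'$, only the values $lh\le T'$ occur, so $N_k$ can be taken independent of $k$. For polynomials of degree $p$, Markov's inequality gives $|\dot u|\le2p^2/T$ between events, so again $N_k$ can be taken independent of $k$. In both cases~\eqref{eq:crit} holds.

(b) Put $N_k^*:=\max_{1\le j\le k+1}N_k(\Phi,1/j)$. Entire functions can grow arbitrarily fast along the positive axis. Hence there is an entire function $g$ with nonnegative Taylor coefficients such that $N_k^*e^{-g(k^2/32^2)}\to0$. Let
\[
b(r):=\int_{r^2}^\infty e^{-s-g(s)}\,ds .
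\]
Then $b(r)\le e^{-r^2-g(r^2)}$ and $|b'(r)|\le2re^{-r^2}\le1$, so $b$ is admissible. Given $T$, choose $j$ with $1/j\le T$. Every $(\Phi,T)$-signal is a $(\Phi,1/j)$-signal, and $N_k(\Phi,1/j)\le N_k^*$ for $k\ge j$. Hence~\eqref{eq:crit} holds.

(c) The factor $1+r^2$ changes neither the orbits of the closed loop under the feedback above nor the linearization. So~\ref{A:rank} and~\ref{A:gac} still hold. By equicontinuity of the unit ball of the span of $\Phi$ in $C[0,T]$, there is $h\in(0,T)$ such that every $(\Phi,T)$-signal satisfies $|u(t)-u(0)|\le1/32$ on $[0,h]$.

In the time $s=\int_0^t(1+r^2)\,dt'$, the plant becomes~\eqref{eq:osc}. Take $R$ large enough for the criterion with $N_k=1$, and such that $\sum_{k\ge0}r_k^{-2}<h$. Let $r(0)\ge R$, and run the induction above in the time $s$. At step $k$ we have $r\ge r_l$ on $[l,l+1]$ for all $l\le k$. The original time elapsed up to $s=k+1$ is thus less than $h$, and the choice $N_k=1$ is valid. Hence $r\to\infty$ as $s\to\infty$, while $t$ stays below $h$. The solution escapes before a second packet can be sent.
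\end{proof}

Part (a) includes the ZOH with any ETR that has a positive minimum IET, and periodic sampling with any finite set of continuous hold functions. For the plant~\eqref{eq:osc}, neither state-dependent timing nor generalized holds suffice alone, whereas their combination works for every $T$.

\section{CONCLUSION}
For smooth plants that satisfy the Lie algebra rank condition and have no unforced finite escape, global asymptotic controllability is equivalent to global asymptotic stabilizability by ETPC with two hold functions, one real number per packet and any minimum IET. Within this class, placing a model at the actuator does not enlarge the set of stabilizable plants. In general, the hold functions have to depend on the plant, and the IETs cannot be confined to a compact subinterval of $(0,\infty)$. We have not determined whether one hold function always suffices for asymptotic stability, or whether the rank condition can be dropped. It also remains to quantify how further basis functions improve the transient and the tolerated disturbance.

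\end{document}
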